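# On generic lower bounds for alternating minimization of well-posed differentiable convex energies in Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, lower bounds for two-block alternating minimization are proved for every objective in a broad class, rather than for a specially designed one. The energy is any convex function on a reflexive Banach space whose Fréchet derivative is a homeomorphism onto the dual. The load (a linear term) and the splitting into blocks are generic in the sense of Baire. We show: (i) linear convergence, uniform over initial guesses near the solution, fails generically unless the space is isomorphic to a Hilbert space; (ii) on $W_0^{1,p}$ with $1<p<\infty$, $p\ne2$, the worst-case error generically decays at most algebraically; (iii) on these spaces, if one block is one-dimensional, the exponent is generically at most $p/(p-2)$ for $p>2$ and $2(p-1)/(2-p)$ for $p<2$. The $p$-Dirichlet energy attains the exponents in (iii) for all loads and splittings.

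**Keywords** Convex optimization · Alternating minimization · Lower bounds · Banach spaces · Type and cotype · Baire category

## 1 Introduction

*Alternating minimization* solves a problem with two blocks of unknowns by minimizing exactly over each block in turn. In Euclidean spaces, it converges linearly for smooth strongly convex problems and sublinearly for composite convex ones [2,3]. Both [4] carried this theory to Banach spaces. Using problem-dependent (semi-)norms, he proved linear convergence under quasi-strong convexity or quadratic functional growth, two relaxations of strong convexity studied in [12].

For energies such as that of the $p$-Laplacian, general theory gives only algebraic rates [15]. If the energy is smooth of power type $s$ and convex of power type $r>s$, Park [13] obtains the rate $O(k^{-\gamma})$ for additive Schwarz methods, where

$$\gamma:=\frac{r(s-1)}{r-s}.\tag{1}$$

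Such bounds can be pessimistic. Lee and Park [10] prove asymptotically linear convergence of a Schwarz method for the discrete $p$-Laplacian when the gradient of the solution does not vanish. Linear, essentially mesh-independent convergence is observed in [4] for a coupled problem of $p$-Laplace type. One may therefore hope that finer norms, or a better energy, would give linear convergence in general.

The lower bounds known to us, for block methods [8] or for first-order methods in $\ell_p$ spaces [6], use objectives constructed for the purpose, and so do not rule this out. Closer in spirit is Hirschfeld's question whether convergence of the alternating approximation algorithm for all pairs of subspaces characterizes Hilbert spaces. Klee and Stiles answered it negatively; see [1] for the history. Bargetz and Medjic [1] prove linear convergence of that algorithm under a regularity condition. They verify the condition in 2-convex, 2-smooth spaces and show that it can fail in $\ell_3^3$. It is classical that two-sided quadratic estimates force a Hilbertian structure [5,9]. This restricts a *hypothesis* of convergence theorems, whereas we restrict their *conclusion*.

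The purpose of this work is to determine which rates can survive small perturbations of the load and the splitting. We fix an arbitrary well-posed differentiable convex energy, without non-smooth terms (Sect. 2). Linear convergence in the sense of [4] turns out to be exceptional on every space not isomorphic to a Hilbert space (Sect. 3). If the dual contains the spaces $\ell_{s'}^n$ and $\ell_{r'}^n$ uniformly, an algebraic lower bound holds near every splitting (Sect. 4). If, in addition, one block is one-dimensional, the lower bound has precisely the exponent (1) (Sect. 5). This identifies the best exponent that any such energy on $W_0^{1,p}$ can have for all loads and splittings (Sect. 6). For other splittings a gap between the exponents remains, see Sect. 7.

## 2 Alternating minimization with variable load and splitting

We consider the model problem

$$\min\{H(x)\equiv f(x)-\langle b,x\rangle \mid x\in\mathcal B=\mathcal B_1\oplus\mathcal B_2\},\tag{2}$$

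with the following properties:

- (P1) $\mathcal B$ is a real reflexive Banach space of dimension at least two.
- (P2) The *energy* $f:\mathcal B\to\mathbb R$ is convex and Fréchet differentiable, and $\nabla f:\mathcal B\to\mathcal B^*$ is a homeomorphism.
- (P3) The *load* $b$ lies in $\mathcal B^*$. The *splitting* is a bounded linear projection $P\ne0,I$, with $\mathcal B_1=\operatorname{ran}P$ and $\mathcal B_2=\ker P$.

The last part of (P2) says that (2) has a unique solution $x^*$ for each load, depending continuously on it. We write $E(x):=H(x)-H(x^*)$.

The *data* $(b,P)$ form a complete metric space $\mathcal D$ under $\max\{\|b-\tilde b\|,\|P-\tilde P\|\}$. The data with $\dim\mathcal B_1=1$ form an open and closed subset $\mathcal D_1$. A property is *generic* if it holds on a countable intersection of dense open sets.

Let $S_i(x)$ be the minimizer of $H$ over $x+\mathcal B_i$, and let $S:=S_2\circ S_1$. A point $x$ is *admissible* if $S_2(x)=x$, that is, if $\nabla H(x)$ vanishes on $\mathcal B_2$.

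---

**Algorithm 1** Alternating minimization for (2)

**Initialization:** Choose an admissible $x^0$, as in [2,4].

**General step:** $x^{k+1/2}:=S_1(x^k)$ and $x^{k+1}:=S_2(x^{k+1/2})$.

**Abbreviation:** $E^k:=E(x^k)$.

---

**Remark 1** (*Perturbing the splitting*) Replacing $P$ by $TPT^{-1}$ is equivalent to keeping the blocks and replacing $H$ by $H\circ T$. For $T$ close to the identity, this is a weak additional coupling of the unknowns.

The analysis uses the conjugate $\psi:=f^*$. By (P2), it is finite and Fréchet differentiable, with $\nabla\psi=(\nabla f)^{-1}$. Since $\psi$ is bounded near $b$, the function $H$ is coercive, locally uniformly in $b$. Let $D_f(x',x):=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle$, and define $D_\psi$ likewise. For $y=\nabla f(x)$, the Fenchel–Young relations give

$$E(x)=D_\psi(b,y),\qquad \langle v,x'-x\rangle\le D_f(x',x)+D_\psi(y+v,y).\tag{3}$$

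Taking the supremum over $\|v\|\le\theta$ yields $\theta\|x'-x\|\le D_f(x',x)+o(\theta)$ as $\theta\to0$. This and the symmetric argument show that

$$D_f(x_n,x)\to0\ \Rightarrow\ x_n\to x,\qquad D_\psi(y_n,y)\to0\ \Rightarrow\ y_n\to y.\tag{4}$$

In particular, $f$ and $\psi$ are strictly convex, and the maps $S_i$ are well defined.

We measure curvature by the second difference

$$\delta_v(y):=\psi(y+v)+\psi(y-v)-2\psi(y)=D_\psi(y+v,y)+D_\psi(y-v,y).$$

Midpoint convexity gives

$$2\delta_v(y)\le\delta_{w+v}(y)+\delta_{w-v}(y)\qquad\text{for all }y,v,w\in\mathcal B^*.\tag{5}$$

When working near a load $b_0$, we translate $f$ and subtract an affine function so that $b_0=0$, $\psi(0)=0$ and $\nabla\psi(0)=0$. We call this *normalizing at $b_0$*. For all sufficiently small $\rho>0$, it then holds that

$$\|\nabla\psi(y)\|\le1,\qquad D_\psi(b,y)\le2\|b-y\|\qquad\text{whenever }\|y\|,\|b\|\le4\rho.\tag{6}$$

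**Lemma 1** *$E(x)$, $S_1(x)$ and $S_2(x)$ depend continuously on $(x,b,P)$.*

**Proof** For $E(x)=f(x)-\langle b,x\rangle+\psi(b)$ this is clear. Let $(x_n,b_n,P_n)\to(x,b,P)$, with objectives $H_n$, and let $z_n$ and $z$ be the corresponding values of $S_1$. Then

$$H_n(z_n)\le H_n(x_n+P_n(z-x))\to H(z).$$

Hence $(z_n)$ is bounded and $\limsup H(z_n)\le H(z)$. Since $\nabla H(z)$ vanishes on $\operatorname{ran}P$,

$$\langle\nabla H(z),z_n-z\rangle=\langle\nabla H(z),x_n-x+(P_n-P)(z_n-x_n)\rangle\to0.$$

Thus $D_f(z_n,z)\to0$, and (4) applies. The map $S_2$ is treated in the same way. $\square$

## 3 Linear convergence and the distance to Hilbert space

In this section, the best contraction factor that is stable under perturbation of the data is determined up to a constant. Let $d(\mathcal B)\in[1,\infty]$ be the Banach–Mazur distance to Hilbert space, i.e., the infimum of all $d$ such that some Hilbert norm satisfies $\|x\|\le|x|\le d\|x\|$. We use that $d(\mathcal B)=d(\mathcal B^*)$ is the supremum of $d(Y)$ over the finite-dimensional subspaces $Y\subset\mathcal B^*$, cf. [7].

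**Theorem 1** (Stable contraction factors) *Assume (P1)–(P3). Let $(b_0,P_0)\in\mathcal D$, $\eta\in(0,1]$, $\mu\in[0,1)$, $\varepsilon>0$ and $k\ge1$. Suppose that $E^k\le\mu E^0$ for all data within distance $\eta$ of $(b_0,P_0)$ and all admissible $x^0$ with $E^0<\varepsilon$. Then*

$$d(\mathcal B)^2\le\frac{Ck^2}{1-\mu},$$

*where $C$ depends only on $\eta$ and an upper bound for $\|P_0\|$.*

For $k=1$ the order is sharp. If $\|x\|\le|x|\le d\|x\|$ for a Hilbert norm and $f=\frac12|\cdot|^2$, then [4, Theorem 1] gives $E^1\le(1-(d\|P\|)^{-2})E^0$ for all data.

We say that the data admit *linear convergence* if there are $C,\varepsilon>0$ and $\mu\in(0,1)$ with $E^k\le C\mu^kE^0$ for all $k$ and all admissible $x^0$ with $E^0<\varepsilon$. The linear rates of [4] have this form with $C=1$.

**Corollary 1** (Linear convergence is exceptional) *Assume (P1)–(P3), and let $\mathcal B$ not be isomorphic to a Hilbert space. Then generic data in $\mathcal D$ do not admit linear convergence.*

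Both statements rest on the following lemma. It converts a flat direction $u$ and a curved direction $v$ of $\psi$ into data for which the algorithm stalls.

**Lemma 2** *Let $P_0$ be a splitting and $\eta\in(0,1]$. There is $c>0$, depending only on $\eta$ and an upper bound for $\|P_0\|$, with the following property. For all $y,u,v\in\mathcal B^*$ with $u\ne0$ and $\|v\|\le c\|u\|$, there are data with $\|P-P_0\|<\eta$ and $\|b-y\|\le(\|P_0\|+1)\|u\|$, such that $x^0=\nabla\psi(y)$ is admissible and*

$$E^0\ge\tfrac12\delta_v(y),\qquad E^0-E^k\le\delta_{2ku}(y)\quad\text{for all }k\ge1.\tag{7}$$

**Proof** *Step 1: tilting the splitting.* We construct splittings $P_\pm$ near $P_0$ and $w\in\mathcal B^*$ with $P_\pm^*u=w\pm v$. By homogeneity, assume $\|u\|=1$ in this step. Put $Q:=P_0^*$ and $M:=2\|P_0\|+1$, and let $\theta\in(0,\frac14]$.

Choose unit vectors $z_1\in\operatorname{ran}Q$ and $z_2\in\ker Q$, with signs such that

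$$u_1:=Qu+\theta z_1,\qquad u_2:=(I-Q)u+\theta z_2$$

both have norm at least $\theta$. Note that $\|u_1+u_2\|\ge\frac12$. Choose $\xi,\zeta_1,\zeta_2\in\mathcal B$ with $\langle u_1+u_2,\xi\rangle=\langle u_i,\zeta_i\rangle=1$, $\|\xi\|\le2$ and $\|\zeta_i\|\le1/\theta$. Then $\zeta:=P_0\zeta_1-(I-P_0)\zeta_2$ satisfies $\langle u_1,\zeta\rangle=1$, $\langle u_2,\zeta\rangle=-1$ and $\|\zeta\|\le M/\theta$. Define operators on $\mathcal B^*$ by

$$T_\pm z:=z-\theta\langle z,\xi\rangle(z_1+z_2)\pm\langle z,\zeta\rangle v.$$

With $c:=\theta^2$, we have $\|T_\pm-I\|\le(4+M)\theta$. For $\theta$ small in terms of $\eta$ and $M$, the formula $P_\pm^*:=T_\pm QT_\pm^{-1}$ therefore defines splittings with $\|P_\pm-P_0\|<\eta$. Since $T_\pm(u_1+u_2)=u$, we obtain $P_\pm^*u=T_\pm u_1=w\pm v$, where $w:=u_1-\theta\langle u_1,\xi\rangle(z_1+z_2)$.

*Step 2: choosing the load.* By (5), for one $P\in\{P_+,P_-\}$ the functional $\lambda:=P^*u$ satisfies $\delta_\lambda(y)\ge\delta_v(y)$. After replacing $(u,\lambda)$ by $(-u,-\lambda)$ if necessary, $D_\psi(y-\lambda,y)\ge\frac12\delta_v(y)$. Set $b:=y-\lambda$. Then $\nabla H(x^0)=\lambda$ vanishes on $\mathcal B_2$, so $x^0$ is admissible. The first part of (7) follows from (3).

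*Step 3: bounding the descent.* For $j=0,\frac12,1,\dots$, put $d_j:=\langle\lambda,x^0-x^j\rangle$. Then

$$d_j=(E^0-E^j)+D_f(x^j,x^0),$$

and both summands are non-negative. The functional $\lambda$ vanishes on $\mathcal B_2$ and agrees with $u$ on $\mathcal B_1$. Hence, for integer $j$, we have $d_{j+1}=d_{j+1/2}$ and $d_{j+1}-d_j=\langle u,x^j-x^{j+1/2}\rangle$. Put $a:=\delta_{2ku}(y)$. Applying (3) to $\langle2ku,x^j-x^0\rangle$ and to $\langle-2ku,x^{j+1/2}-x^0\rangle$ gives

$$2k(d_{j+1}-d_j)\le d_j+d_{j+1}+a.$$

Thus $d_j+a/2$ grows by at most the factor $\frac{2k+1}{2k-1}$ per step. Since $d_0=0$ and $\big(\frac{2k+1}{2k-1}\big)^k\le3$, we conclude that $E^0-E^k\le d_k\le a$. $\square$

**Proof of Theorem 1** Normalize at $b_0$. For $y$ and $u$ near zero, the data of Lemma 2 lie within distance $\eta$ of $(b_0,P_0)$, and $E^0<\varepsilon$ by (6). The hypothesis and (7) yield

$$(1-\mu)\delta_v(y)\le2\delta_{2ku}(y)\qquad\text{whenever }\|v\|\le c\|u\|.\tag{8}$$

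Let $Y\subset\mathcal B^*$ be a non-zero finite-dimensional subspace. Convolve $\psi|_Y$ with a smooth probability density of small support. The result is smooth and strictly convex, and it still satisfies (8) near zero. By strict convexity, its Hessian form $A$ is non-zero at some point of that neighborhood. Scaling $u$ and $v$ to zero at this point gives $(1-\mu)A(v)\le8k^2A(u)$ whenever $\|v\|\le c\|u\|$. Hence

$$0<\max_{\|z\|=1}A(z)\le\frac{8k^2}{c^2(1-\mu)}\min_{\|z\|=1}A(z).$$

So $\sqrt A$ is a Hilbert norm on $Y$, and $d(Y)^2\le8k^2/(c^2(1-\mu))$. Taking the supremum over $Y$ completes the proof. $\square$

**Proof of Corollary 1** Let $\mathcal A_m$ be the set of data for which $E^m\le\frac12E^0$ for all admissible $x^0$ with $E^0<1/m$. Data with linear convergence lie in some $\mathcal A_m$. Each $\mathcal A_m$ is closed by Lemma 1, because a point $x^0$ admissible for limiting data is the limit of the points $S_2(x^0)$ formed with the approximating data. By Theorem 1, $\mathcal A_m$ has empty interior. $\square$

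## 4 Sublinear lower bounds for arbitrary splittings

In this section, the loss of linear convergence is quantified. Fix $1<s\le2\le r<\infty$ with $s<r$, and let $s',r'$ be the conjugate exponents. The lower bounds use the following assumption, which concerns the space only:

- (A1) There is $K\ge1$ such that, for each $\nu\in\{s',r'\}$ and each $n$, there are $z_1,\dots,z_n\in\mathcal B^*$ with $K^{-1}\|\alpha\|_\nu\le\|\sum_i\alpha_iz_i\|\le\|\alpha\|_\nu$ for all $\alpha\in\mathbb R^n$.

For an infinite-dimensional uniformly convex space, (A1) holds with $s$ the supremum of its types and $r$ the infimum of its cotypes, provided these differ. This follows from the Maurey–Pisier theorem and Pisier's duality of type and cotype [11]. A direct verification for Sobolev spaces is given in Sect. 6.

With $\gamma$ from (1), set $\bar\gamma:=s'\gamma=rs/(r-s)$. Then

$$\frac1{r'}-\frac1{s'}=\frac1{\bar\gamma},\qquad\frac{s'}{r'}=1+\frac1\gamma.\tag{9}$$

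For comparison, we first record an upper bound. It is the argument of [4, Lemma 1] with the exponents of [13], and we claim no novelty for it. It needs an assumption on the energy:

- (A2) On each bounded set, $c\|x'-x\|^r\le D_f(x',x)\le C\|x'-x\|^s$ for some $c,C>0$.

**Proposition 1** (Upper bound) *Assume (P1)–(P3) and (A2). For all data and every level set of $H$, there are $c,C>0$ such that every run starting in that level set satisfies*

$$E^k-E^{k+1}\ge c(E^k)^{1+1/\gamma},\qquad E^k\le C(k+1)^{-\gamma}.\tag{10}$$

**Proof** By admissibility and convexity, $\langle\nabla H(x^k),P(x^*-x^k)\rangle\le-E^k$. Moreover, $E^k=D_f(x^k,x^*)$. Comparing $x^{k+1/2}$ with $x^k+\theta P(x^*-x^k)$ and using (A2) gives

$$E^{k+1}\le(1-\theta)E^k+C_1\theta^s(E^k)^{s/r},\qquad\theta\in[0,1].$$

For $\theta=2c(E^k)^{1/\gamma}$ with $c$ small, the last term is at most $\theta E^k/2$. This proves the first inequality. It implies that $(E^k)^{-1/\gamma}$ increases by at least $c/\gamma$ per step while the errors are positive, which proves the second. $\square$

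**Theorem 2** (Lower bounds near every splitting) *Assume (P1)–(P3) and (A1), and let $0<\omega_k\to\infty$. For generic data in $\mathcal D$:*

1. *the worst-case error $e_k:=\sup\{E^k\mid x^0\text{ admissible},\ E^0<1\}$ satisfies $\limsup_k\omega_kk^{\bar\gamma}e_k=\infty$;*
2. *no inequality $E^0-E^1\ge c(E^0)^{1+1/\tilde\gamma}$ with $c>0$ and $\tilde\gamma>\gamma$ holds for all admissible $x^0$ with sufficiently small $E^0$.*

The proof requires a flat and a curved direction of $\psi$ at the *same* point. We find them by averaging over the sum of two independent random walks. Summing second differences along such a walk is a familiar device in renorming theory, cf. [14].

Fix $(b_0,P_0)$ and $\eta\in(0,1]$. Normalize at $b_0$, and choose $\rho\le\eta/4$ satisfying (6). Put

$$\kappa:=\inf\{\psi(y)\mid\|y\|\ge\rho/K\},\qquad\rho_1:=\kappa/1000.$$

By (4) and (6), $0<\kappa\le\rho$. Given integers $m,n\ge1$, multiply $n$ vectors from (A1) with $\nu=s'$ by $\rho_1n^{-1/s'}$ to obtain $u_1,\dots,u_n$. Multiply $m$ vectors with $\nu=r'$ by $\rho m^{-1/r'}$ to obtain $v_1,\dots,v_m$. Then

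$$\frac{\rho_1}Kn^{-1/s'}\le\|u_i\|\le\rho_1n^{-1/s'},\qquad\|v_j\|\le\rho m^{-1/r'},\qquad\sum_{i=1}^n|\langle u_i,x\rangle|\le\rho_1\|x\|.\tag{11}$$

Draw $i\in\{1,\dots,n\}$, $j\in\{1,\dots,m\}$, $\alpha\in\{-1,0,1\}^n$ and $\epsilon\in\{-1,1\}^m$ uniformly and independently. Set

$$u:=u_i,\qquad v:=\epsilon_jv_j,\qquad\hat y:=\sum_{l=1}^n\alpha_lu_l+\sum_{l<j}\epsilon_lv_l,\qquad y:=\hat y-\alpha_iu.\tag{12}$$

The points $y$ and $y\pm u$ have norm at most $2\rho$. The index $i$ is independent of $(\hat y,v)$, and $(\hat y,-v)$ has the same law as $(\hat y,v)$. Since $\alpha_i$ is uniform and independent of $(y,u,v)$, every function $\Phi$ satisfies

$$\mathbb E\sum_{a\in\{-1,0,1\}}\Phi(y+au,u,v)=3\,\mathbb E\,\Phi(\hat y,u,v).\tag{13}$$

**Lemma 3** *It holds that $\mathbb E\,\delta_v(y)\ge\kappa/m$, $\mathbb E\,\delta_v(\hat y)\ge\kappa/m$ and $\mathbb E\,\delta_u(y)\le3\rho_1/n$.*

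**Proof** Put $W_j:=\sum_{l<j}\epsilon_lv_l$, so that $\rho/K\le\|W_{m+1}\|\le\rho$. For fixed $z$ with $\|z\|\le\rho_1$, telescoping and (6) give

$$\sum_{j=1}^m\mathbb E\,\delta_{v_j}(z+W_j)=2\,\mathbb E\,[\psi(z+W_{m+1})-\psi(z)]\ge2(\kappa-2\rho_1)\ge\kappa.$$

Conditioning on $(i,\alpha)$ proves the first two claims. By convexity, $\delta_u(y)\le\langle u,\nabla\psi(y+u)-\nabla\psi(y-u)\rangle$. By (13), the expectation of the right-hand side is at most $3\,\mathbb E|\langle u,\nabla\psi(\hat y)\rangle|$. Averaging over $i$ with (6) and (11) proves the last claim. $\square$

**Proof of Theorem 2** By Lemma 3, some outcome of (12) satisfies

$$\delta_v(y)\ge\frac\kappa{2m}+\frac{2n}m\delta_u(y).$$

By (11), there is $c_1>0$, independent of $k,m,n$, such that Lemma 2 applies to $(y,u/(2k),v)$ whenever $kn^{1/s'}\le c_1m^{1/r'}$. It provides data and an admissible $x^0$ with

$$E^0\ge\frac\kappa{4m}+\frac nm(E^0-E^k).\tag{14}$$

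For large $n$, these data lie within distance $\eta$ of $(b_0,P_0)$. By (6), $E^0\to0$ as $n\to\infty$. In view of (9), two choices are allowed:

- For $n=m=\lceil(k/c_1)^{\bar\gamma}\rceil$ and $k$ large, (14) gives $E^k\ge\kappa/(4m)\ge c_2k^{-\bar\gamma}$.
- For $k=1$, $n=\lfloor c_1^{s'}m^{1+1/\gamma}\rfloor$ and $m$ large, it gives $E^0\ge\kappa/(4m)$ and $E^0-E^1\le\frac mnE^0\le C_2(E^0)^{1+1/\gamma}$.

For $N\ge1$, let $\mathcal O_N$ be the set of data having a run with $E^0<1$ and $\omega_kk^{\bar\gamma}E^k>N$ for some $k\ge N$. Let $\mathcal O_N'$ be the set of data having a run with $0<E^0<1/N$ and $N(E^0-E^1)<(E^0)^{1+1/(\gamma+1/N)}$. Both sets are open by Lemma 1, on replacing $x^0$ by $S_2(x^0)$ for nearby data. They are dense by the two choices above. The assertions hold on $\bigcap_N(\mathcal O_N\cap\mathcal O_N')$. $\square$

## 5 The sharp exponent in the case of a scalar block

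In this section, the exponent $\bar\gamma$ is improved to the exponent $\gamma$ of Proposition 1 when $\dim\mathcal B_1=1$. The bound is moreover realized by a single run.

**Theorem 3** (Sharp lower bound) *Assume (P1)–(P3) and (A1), and let $0<\omega_k\to\infty$. For generic data in $\mathcal D_1$, there is an admissible $x^0$ with*

$$\limsup_{k\to\infty}\ \omega_kk^\gamma E^k=\infty.$$

The proof uses two auxiliary results. The first gives a region which every run crosses slowly. The second steers one run through infinitely many such regions.

Given $\lambda\in\mathcal B^*\setminus\{0\}$, let $x(y,t)$ be the minimizer of $f-\langle y,\cdot\rangle$ on the hyperplane $\{\langle\lambda,\cdot\rangle=t\}$. It is continuous in $t$ by Lemma 1. Define the interval

$$I(y):=[\psi(y)-\psi(y-\lambda),\ \psi(y+\lambda)-\psi(y)],$$

which has length $\delta_\lambda(y)$. On $[-1,1]$, the derivative of $\sigma\mapsto\psi(y+\sigma\lambda)$ takes every value in $I(y)$. Hence

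$$t\in I(y)\quad\Rightarrow\quad x(y,t)=\nabla\psi(y+\sigma\lambda)\ \text{ for some }\sigma\in[-1,1].\tag{15}$$

Given also $u\in\mathcal B^*$, put

$$J:=I(y-u)\cap I(y)\cap I(y+u),\qquad\ell:=|J|,$$

$$g(t):=|\langle u,x(y+u,t)\rangle|+|\langle u,x(y-u,t)\rangle|,\qquad R:=\int_Jg(t)\,dt.$$

**Lemma 4** *Let $J=[t_-,t_+]$ with $\ell>0$, and let $e\in\mathcal B$ satisfy $\langle\lambda,e\rangle=1$ and $|\langle u,e\rangle|\ge16$. Consider the data $b=y-2\lambda$ and $P=\langle\lambda,\cdot\rangle e$, and let $k\ge1$ satisfy $16kR\le\ell^2$. For each $t_0\in[t_-+\ell/2,t_+]$, the run from $x^0=x(y,t_0)$ satisfies, with $t_j:=\langle\lambda,x^j\rangle$,*

$$t_0>t_1>\dots>t_k\ge t_0-\ell/4,\qquad E^k\ge\ell/4.$$

**Proof** The admissible points are the points $x(y,t)$. Put $\phi(t):=H(x(y,t))$. For $t\in J$, (15) shows that $\nabla H(x(y,t))$ is a multiple of $\lambda$ with factor in $[1,3]$. By convexity,

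$$t-t'\le\phi(t)-\phi(t')\le3(t-t')\qquad\text{for }t'\le t\text{ in }J.\tag{16}$$

A step from $x=x(y,t)$ with $t\in J$ leads first to $x-\tau e$ with $\tau>0$, and then to $x(y,t-\tau)$. Let $\tau':=\min\{\tau,t-t_-\}$. We claim that

$$(\tau')^2\le\int_{t-\tau'}^tg.\tag{17}$$

For $t'\in[t-\tau',t]$, put $z:=x-(t-t')e$. By convexity and (16), $H(z)\le H(x)\le\phi(t')+3\tau'$. The points $x_\pm:=x(y\pm u,t')$ minimize $H\mp\langle u,\cdot\rangle$ on the hyperplane containing $z$. Therefore

$$\phi(t')\mp\langle u,x_\pm\rangle\le H(x_\pm)\mp\langle u,x_\pm\rangle\le H(z)\mp\langle u,z\rangle\le\phi(t')+3\tau'\mp\langle u,z\rangle.$$

It follows that $|\langle u,z\rangle|\le3\tau'+g(t')$. The function $t'\mapsto\langle u,z\rangle$ is affine, with slope at least 16 in absolute value. The integral of its absolute value over an interval of length $\tau'$ is thus at least $4(\tau')^2$. Integrating proves (17).

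Now suppose that $t_0,\dots,t_{l-1}\in J$ with $l\le k$. The intervals in (17) for different steps do not overlap, so the Cauchy–Schwarz inequality gives

$$t_0-\max\{t_l,t_-\}\le\sqrt{lR}\le\ell/4.$$

Since $t_0-t_-\ge\ell/2$, we obtain $t_l\ge t_0-\ell/4$, and in particular $t_l\in J$. By induction this holds up to $l=k$. Finally, (16) gives $E^k\ge\phi(t_k)-\phi(t_-)\ge\ell/4$. $\square$

Set $w_k:=k^\gamma\inf_{j\ge k}\omega_j$. This sequence is non-decreasing, and $w_k/k^\gamma\to\infty$. For data in $\mathcal D_1$, an *$N$-gate* is a compact connected set $G$ of admissible points such that

- $G\cap S(G)\ne\emptyset$;
- $E<1/N$ on $G$;
- for some $k\ge N$, it holds that $w_kE(S^kx)>N$ for all $x\in G$.

**Lemma 5** *If data in $\mathcal D_1$ have an $N$-gate for every $N$, then some admissible $x^0$ satisfies $\limsup_kw_kE^k=\infty$.*

**Proof** Write $P=\langle\lambda,\cdot\rangle e$. By Lemma 1, the coordinate $t=\langle\lambda,x\rangle$ identifies the admissible points homeomorphically with $\mathbb R$. In this coordinate, $E$ is convex and coercive and vanishes only at $x^*$. The map $S$ is continuous and strictly decreases $E$ away from $x^*$. By compactness, $E\circ S^j$ decreases to zero pointwise. By Dini's theorem, it does so uniformly on compact sets.

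No gate contains $x^*$. We can therefore select $N_l$-gates $G_l$ with $N_l\to\infty$, all on the same side of $x^*$, such that $G_{l+1}$ lies between $G_l$ and $x^*$. The set $\bigcup_{j\ge0}S^j(G_l)$ is connected, because consecutive members intersect. Its closure contains $x^*$, so the set contains $G_{l+1}$. Taking preimages successively, we find for each $L$ a point of $G_1$ whose orbit meets $G_1,\dots,G_L$.

Let $F_l$ be the set of points of $G_1$ whose orbit meets $G_l$. By uniform convergence, the possible meeting times are bounded, so $F_l$ is closed. The sets $F_l$ have the finite intersection property, and hence a common point $x^0$. If $x^j\in G_l$ and $k\ge N_l$ is the index belonging to $G_l$, then $w_{j+k}E^{j+k}\ge w_kE(S^kx^j)>N_l$. $\square$

**Proof of Theorem 3** By Lemma 5, it suffices to show that, for each $N$, the data having an $N$-gate contain a dense open subset of $\mathcal D_1$. Fix $(b_0,P_0)\in\mathcal D_1$ and $\eta\in(0,1]$, and use the construction (12).

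Write $P_0=\langle\lambda_0,\cdot\rangle e_0$ with $\|\lambda_0\|=1$. Choose $\theta\in(0,1)$ so small that, whenever $\|\lambda'-\lambda_0\|\le\theta$ and $\|e'-e_0\|\le\theta$, we have $\langle\lambda',e'\rangle\in[\frac12,2]$ and the projection $\langle\lambda',\cdot\rangle e'/\langle\lambda',e'\rangle$ is within distance $\eta$ of $P_0$. With a constant $C_0$ to be fixed in Step 2, put

$$m:=\lceil C_0k^\gamma\rceil,\qquad n:=km,\qquad h:=\rho m^{-1/r'}/\theta,\qquad\lambda:=h\lambda_0+v.$$

Then $\|\lambda/h-\lambda_0\|\le\theta$. Let $k$ be so large that $\|\lambda\|\le2h<\rho$.

*Step 1: an outcome with large $\ell$ and small $R$.* By (5), the symmetry of $v$, and Lemma 3,

$$A:=\mathbb E\,\delta_\lambda(\hat y)\ge\mathbb E\,\delta_v(\hat y)\ge\kappa/m.$$

For $\sigma\in\{-1,0,1\}$, let $o_\sigma$ be the oscillation of $a\mapsto\psi(y+au+\sigma\lambda)$ on $[-1,1]$. The derivative of this convex function is largest in absolute value at an endpoint, so

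$$o_\sigma\le2\sum_{a\in\{-1,0,1\}}|\langle u,\nabla\psi(y+au+\sigma\lambda)\rangle|.$$

By (13), (6) and (11), $\mathbb E\,o_\sigma\le6\rho_1/n$. The interval $I(\hat y)$ is one of the three intervals defining $J$. Comparing their endpoints gives $\ell\ge\delta_\lambda(\hat y)-o_{-1}-2o_0-o_1$. Hence

$$\mathbb E\,\ell\ge A-24\rho_1/n\ge A/2.$$

For $t\in I(\hat y)$, (15) and (6) give $\|x(\hat y,t)\|\le1$. Neither this point nor the interval $I(\hat y)$ depends on $i$. Thus (13) and (11) yield

$$\mathbb E\,R\le3\,\mathbb E\int_{I(\hat y)}|\langle u,x(\hat y,t)\rangle|\,dt\le\frac{3\rho_1A}n.$$

Consequently, $\mathbb E\,[\ell-nR/(12\rho_1)]\ge A/4$. We fix an outcome at which the bracket is at least $A/4$. It satisfies

$$\ell\ge\frac\kappa{4m},\qquad16kR\le\frac{192\rho_1\ell}m\le\frac{768\rho_1}\kappa\,\ell^2\le\ell^2.\tag{18}$$

*Step 2: the splitting.* Choose $e'$ with $\|e'-e_0\|\le\theta$ and $|\langle u,e'\rangle|\ge\theta\|u\|$, and put $e:=e'/\langle\lambda,e'\rangle$. By (11) and (9),

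$$|\langle u,e\rangle|\ge\frac{\theta\|u\|}{2h}\ge\frac{\theta^2\rho_1}{2K\rho}\left(\frac{m^{1/\gamma}}k\right)^{1/s'}.$$

This is at least 16 for a suitable $C_0$ independent of $k$. Together with (18), this shows that Lemma 4 applies. Its data $(b,P)$ lie within distance $\eta$ of $(b_0,P_0)$, by the choice of $\theta$ and because $\|b\|<4\rho$.

*Step 3: a gate that survives perturbation.* Let $G:=\{x(y,t)\mid t_-+\ell/2\le t\le t_+\}$, with endpoints $z_-$ and $z_+$ in increasing order of $t$. On $G$, we have $E\le6\|\lambda\|$ by (3), (6) and (15). By Lemma 4 and (18), we also have $E\circ S^k\ge\kappa/(16m)$ on $G$. Since $\|\lambda\|\to0$ and $w_k/m\to\infty$, both inequalities required of an $N$-gate hold for large $k$. Lemma 4 moreover gives

$$\langle\lambda,z_-\rangle<\langle\lambda,S(z_+)\rangle<\langle\lambda,z_+\rangle.\tag{19}$$

Now take data $(\tilde b,\tilde P)$ near $(b,P)$, with maps $\tilde S_2$ and $\tilde S$. Put $\tilde G:=\tilde S_2(G)$, $\tilde z_\pm:=\tilde S_2(z_\pm)$ and $\tilde\lambda:=\tilde P^*\lambda$. By Lemma 1 and the compactness of $G$, the two gate inequalities and (19) persist for these objects. An admissible point is determined by its value under $\tilde\lambda$, and $\tilde G$ is connected. Hence (19) implies $\tilde S(\tilde z_+)\in\tilde G$. So $\tilde G$ is an $N$-gate for all data sufficiently near $(b,P)$. $\square$

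## 6 Example: Sobolev and finite element spaces

Let $\Omega$ be a bounded domain and $1<p<\infty$, $p\ne2$. Equip $\mathcal B=W_0^{1,p}(\Omega)$ with the norm $\|\nabla x\|_{L^p}$. For $s=\min\{p,2\}$ and $r=\max\{p,2\}$, formula (1) becomes

$$\gamma_p=\frac p{p-2}\quad(p>2),\qquad\gamma_p=\frac{2(p-1)}{2-p}\quad(p<2).$$

Assumption (A1) holds for $\nu=2$ by Dvoretzky's theorem [11]. For $\nu=p'$, take normalized functions $\varphi_i$ with disjoint supports, and set

$$\langle z_i,x\rangle:=\int_\Omega|\nabla\varphi_i|^{p-2}\nabla\varphi_i\cdot\nabla x.$$

Hölder's inequality, and testing with linear combinations of the $\varphi_i$, show that $\|\sum_i\alpha_iz_i\|=\|\alpha\|_{p'}$.

The $p$-Dirichlet energy $\frac1p\int_\Omega|\nabla x|^p$ satisfies (A2), cf. [13,15]. It grows superlinearly, so its derivative is onto and bounded sets have bounded preimages. The lower estimate in (A2) then makes the inverse continuous, which gives (P2). Proposition 1, and Theorem 3 with $\omega_k=k^{a-\gamma_p}$ for $a>\gamma_p$, yield the following.

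**Corollary 2** (Optimal exponent in $W_0^{1,p}$) *Let $1<p<\infty$, $p\neq2$, and $a>0$. There is an energy satisfying (P2) on $W_0^{1,p}(\Omega)$ such that $E^k=O(k^{-a})$ for every load, splitting and admissible initial guess if and only if $a\le\gamma_p$. The implied constant may depend on all three.*

For $p=3/2$ the threshold is $k^{-2}$. For $p<4/3$, no energy satisfying (P2) achieves even $O(1/k)$ for all data.

Theorem 1 also applies after discretization. A linear finite element space on a uniform planar mesh with $N$ interior nodes contains at least $cN$ nodal functions whose supports do not overlap. These span an $\ell_p$ space isometrically, and $d(\ell_p^n)=n^{|1/2-1/p|}$. Suppose a one-step contraction factor $\mu$ is valid on an $\eta$-neighborhood of some data, with $\eta$ and the bound on $\|P_0\|$ independent of the mesh. Then

$$1-\mu\le CN^{-|1-2/p|}$$

for every discrete energy satisfying (P2).

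**Remark 2** (*Both perturbations are needed*) For $p>2$, take $f=\frac12\|\cdot\|^2$ and $b=0$. This objective is quasi-strongly convex and has a Lipschitz derivative, so [4, Theorem 1] gives linear convergence for *every* splitting. Conversely, an energy that is a sum over the blocks of one splitting is minimized in one step for *every* load. Thus Corollary 1 can fail if either the load or the splitting is held fixed.

## 7 Discussion and concluding remarks

We have shown that the geometry of the space limits the speed of alternating minimization for every energy satisfying (P2). The conclusions of the linear convergence theorems in [4] do not involve the norms used to prove them. Corollary 1 therefore shows that, on a space not isomorphic to a Hilbert space, no choice of problem-dependent (semi-)norms and no further relaxation of strong convexity can extend those conclusions beyond a meager set of data. On $W_0^{1,p}$, the best exponent valid for all data is exactly $\gamma_p$. To our knowledge, lower bounds of this kind are new.

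Two restrictions should be kept in mind. First, we do not treat non-smooth block-separable terms, which are tied to one splitting. Nor do we make a claim about any single prescribed load and splitting, such as those of the experiment in [4]. Second, the sharp rate is proved only for a one-dimensional block. For other splittings, Theorem 2 shows that the descent inequality in (10) is optimal, but it bounds the rate exponent only by $\bar\gamma=s'\gamma$. Whether $\gamma$ is also the generic limit when both blocks are infinite-dimensional remains open.
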